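# Random geometric graphs with smooth increasing kernels: worst-case detection threshold and a conditional computational gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Place $n$ latent points on the unit sphere of $\mathbb R^d$ and join each pair with probability $K(\langle x_i,x_j\rangle)$. For uniform points and smooth $K$ with $K'(0)\neq0$, Mao, Wu, and Xu showed that the graph can be told from an Erdős–Rényi graph up to dimension $n^{3/4}$, by counting signed triangles. We ask whether another latent distribution can hide the geometry in a lower dimension.

For every fixed smooth kernel $K:[-1,1]\to(0,1)$ with $K'>0$, it cannot. One quasi-polynomial-time test succeeds for all mean-zero latent distributions when $d\ll n^{3/4}$, so the uniform distribution is the hardest case up to constant factors. The test also has a guarantee for every deterministic configuration of points.

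For polynomial-time tests, the answer depends on the kernel. They always succeed when $d\ll n^{2/3}$. For the logistic and probit kernels, we prove that there is a critical slope. Below it, they succeed whenever $d\ll n^{3/4}$. Above it, assuming the planted clique conjecture, an explicit mean-zero distribution in dimension $n^{2/3+\epsilon}$ defeats all of them.

## 1 Introduction

### 1.1 Problem setup

**Random geometric graph.** Throughout, $K:[-1,1]\to(0,1)$ is a fixed $C^\infty$ function with $K'>0$. Given points $x=(x_1,\dots,x_n)$ in the unit ball of $\mathbb R^d$, let $P_x$ be the law of the graph $A$ whose edges appear independently with probabilities $K(\langle x_i,x_j\rangle)$. When the points are i.i.d. from a distribution $\mu$, we write $P_\mu$. This is an inner-product version of the latent space model of [HRH02]. The leading example is the logistic kernel $K(t)=1/(1+e^{-\beta t})$.

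**Detection problem.** Let $Q_p=G(n,p)$, and let $\mathcal M_d$ be the set of mean-zero distributions on $S^{d-1}$. The worst-case risk of a test $\psi$ is

$$
\mathsf R(\psi)=\sup_{K(-1)\le p\le K(1)}Q_p[\psi=1]+\sup_{\mu\in\mathcal M_d}P_\mu[\psi=0].
$$

We look for the largest dimension at which this risk can vanish, with and without a restriction on running time. Some condition on $\mu$ is needed, since a point mass produces an Erdős–Rényi graph.

Most of the literature takes $\mu$ to be uniform. For step-function kernels, the dense threshold is $n^3$ [BDER16]; see [MW26] for its critical window and [DMS+26] for sparse graphs. For smooth kernels, following [LR23], Mao, Wu, and Xu [MWX26] found the threshold $n^{3/4}$. They conjectured that the cubic trace of the kernel operator determines the threshold in general. Luo [Luo26] and Huang and Li [HL26] then gave kernels for which this trace cancels and four-cycles outperform triangles, still with uniform points.

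Sharp results for other latent distributions concern specific families, such as anisotropic Gaussians with a step-function kernel [EM20, BBH24]. The universality theorem of [MWX26] shows that product distributions are undetectable when $d\gg n^3$. We study the opposite direction: the dimension below which *every* distribution is detectable. Four-cycle tests are known to adapt to large families of block models [JKL21, BB25], and they are the natural candidate here. They turn out to give only the exponent $2/3$.

Our contributions are the following.

- The worst-case critical dimension is $n^{3/4}$, the same as for uniform points. The test that attains it uses neither $K$ nor $\mu$.
- In polynomial time, $d\ll n^{2/3}$ always suffices. For kernels with $K(t)+K(-t)=1$, we identify a number $\theta(K)$ such that the polynomial-time exponent is $3/4$ if $\theta(K)>0$. Under the planted clique conjecture, it is $2/3$ if $\theta(K)<0$.
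- In the logistic and probit families, $\theta$ changes sign at a single slope.

### 1.2 Notation

We write $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_{S_q}$ for the operator, Frobenius, and Schatten norms, and $|\cdot|$ for the Euclidean norm. Let $J=\mathbf 1\mathbf 1^\top$. The matrix $f[X]$ has entries $f(X_{ij})$, including the diagonal, and $X_S$ is the principal submatrix indexed by $S$. A bar denotes an average over $[n]$, as in $\overline{h^2}=\frac1n\sum_ih_i^2$. Unless stated otherwise, $c,C>0$ depend only on $K$.

For a configuration $x$, set

$$
X=(\langle x_i,x_j\rangle),\qquad u_i=x_i-\bar x,\qquad \Sigma=\frac1n\sum_iu_iu_i^\top .
$$

Let $\hat p$ be the edge density of $A$ and let $p=\mathbb E\hat p$, with the expectation taken for fixed $x$. Define

$$
B=A-\hat p(J-I),\qquad M=\mathbb EA-p(J-I).
$$

## 2 Main results

### 2.1 Unrestricted tests

Let $b(t)=K'(t)/\sqrt{K(t)(1-K(t))}$ and $z_\alpha=\Phi^{-1}(1-\alpha)$, where $\Phi$ is the standard normal distribution function.

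**Theorem 1.** *For each $\alpha\in(0,1)$, there is a test $\psi_\alpha$ that depends on neither $K$ nor $d$, runs in time $e^{O(\log^3n)}$, and has the following properties. Uniformly over $p\in[K(-1),K(1)]$, we have $Q_p[\psi_\alpha=1]\to\alpha$. Uniformly over $d$ and all points $x_1,\dots,x_n$ in the unit ball,*

$$
P_x[\psi_\alpha=1]\ge\Phi\big(\Lambda(x)-z_\alpha\big)-o(1),
\qquad
\Lambda(x)=\frac{b(|\bar x|^2)^3}{\sqrt6}\,n^{3/2}\operatorname{tr}(\Sigma^3).
$$

Thus $n^3\operatorname{tr}^2(\Sigma^3)\gg1$ always suffices for detection. This has the form of the criterion conjectured in [MWX26], with the covariance of the points in place of the kernel operator. Unlike the cubic trace of that operator, $\operatorname{tr}(\Sigma^3)$ cannot cancel.

**Corollary 1.** *If $d\ll n^{3/4}$, then $\inf_\psi\mathsf R(\psi)\to0$. This remains true if $\mathcal M_d$ is enlarged to all distributions on $S^{d-1}$ whose mean has norm at most a fixed constant less than one. If $d\gg n^{3/4}$, then $\inf_\psi\mathsf R(\psi)\to1$.*

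The last assertion follows from [MWX26, Theorem 1]. That theorem states that for a fixed $C^\infty$ kernel bounded away from $0$ and $1$ with $K'(0)\ne0$, and uniform $\mu$, the total variation distance between $P_\mu$ and the Erdős–Rényi graph of the same density vanishes when $d\gg n^{3/4}$.

**Remark 1.** For every $\mu\in\mathcal M_d$, Theorem 1 gives power at least

$$
\Phi\Big(\frac{b(0)^3n^{3/2}}{\sqrt6\,d^2}-z_\alpha\Big)-o(1).
$$

When $d\asymp n^{3/4}$, this shift agrees to first order with the standardized mean of the signed triangle count under the uniform distribution. So not even a constant factor is lost relative to that benchmark.

**Remark 2.** The local condition $K'(0)\neq0$ of [MWX26] would not be enough. For $K(t)=\frac12+\frac14(t-t^3)$ and $\mu$ uniform on $\{\pm e_1,\dots,\pm e_d\}$, we have $P_\mu=Q_{1/2}$ in every dimension.

### 2.2 Polynomial-time tests

Call $K$ *symmetric* if $f=K-\frac12$ is odd. In that case define

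$$
\theta(K)=\inf_X\frac{\operatorname{tr}(f[X]^3)}{\operatorname{tr}(X^3)},
$$

where $X$ ranges over nonzero positive semidefinite matrices of all sizes with diagonal entries at most one.

By polynomial time we mean randomized circuits of polynomial size. Our lower bound uses the following standard assumption; see [BBH18, HS24].

**Planted clique conjecture.** *For every $\eta>0$ and every sequence $k\le n^{1/2-\eta}$, no polynomial-time test distinguishes $G(n,1/2)$ from $G(n,1/2)$ with a clique planted on $k$ random vertices with advantage bounded away from zero for infinitely many $n$.*

**Theorem 2.**

(a) *If $d\ll n^{2/3}$, some polynomial-time test has $\mathsf R(\psi)\to0$.*

(b) *If $K$ is symmetric, $\theta(K)>0$, and $d\ll n^{3/4}$, some polynomial-time test has $\mathsf R(\psi)\to0$.*

(c) *Suppose that $K$ is symmetric, $\theta(K)<0$, and $d\ge n^{2/3+\epsilon}$ for a fixed $\epsilon>0$. There are explicit $\mu=\mu_n\in\mathcal M_d$ such that, under the planted clique conjecture, every polynomial-time test satisfies $P_\mu[\psi=1]-Q_{1/2}[\psi=1]\to0$.*

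For $n^{2/3+\epsilon}\le d\ll n^{3/4}$, the distribution in (c) is detected by the test of Theorem 1. Computational gaps were previously studied for geometry confined to a hidden set of vertices [BLY26]. Here every vertex takes part in the geometry, and the kernel is fixed.

### 2.3 Logistic and probit kernels

**Theorem 3.** *Let $\Psi$ be the logistic or the standard normal distribution function, and let $K_\beta(t)=\Psi(\beta t)$. There is $\beta_c\in(0,\infty)$ such that $\theta(K_\beta)>0$ for $0<\beta<\beta_c$ and $\theta(K_\beta)<0$ for $\beta>\beta_c$. In the logistic case, $2\le\beta_c\le8\log3<9$.*

The worst-case critical dimensions in these two families are therefore as follows.

| Slope | All tests | Polynomial-time tests |
|---|---|---|
| $\beta<\beta_c$ | $n^{3/4}$ | $n^{3/4}$ |
| $\beta>\beta_c$ | $n^{3/4}$ | $n^{2/3+o(1)}$, assuming planted clique |

In the worst case, a steeper kernel can thus make efficient detection harder.

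### 2.4 Discussions

**Proof techniques.** The signed triangle statistic is due to [BDER16], and scanning small vertex sets is classical [ACV14]. The new ingredient in Theorem 1 is a deterministic fact: an increasing kernel can suppress the triangle signal only by creating an anomaly that a scan, the degrees, or the spectrum will reveal. For Theorem 2(c), we combine a hybrid argument with the hardness amplification method of Nagda and Raghavendra [NR25], which builds on [HS24]. Lemma 5 is a version of their argument, proved here in the form we need.

**Open questions.** We do not determine the polynomial-time exponent for general asymmetric kernels or when $\theta(K)=0$. We also do not compute $\beta_c$, or prove that the constant in Remark 1 is optimal.

## 3 Proof outline

The signed triangle count has mean about $\operatorname{tr}(M^3)$ and fluctuations of order $n^{3/2}$. Consider mean-zero points on the sphere. Then $M\approx K'(0)X+R$ with $|R_{ij}|\le CX_{ij}^2$. The linear part contributes at least a constant times $n^3/d^2$, which explains the exponent $3/4$.

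**Cancellation requires clusters.** We show that $\|R\|_{S_3}^3\le C\sum_i(\sum_jX_{ij}^2)(\sum_jX_{ij}^4)$. This is $o(\operatorname{tr}X^3)$ unless some point has many inner products that are not small. In that case a small set of points is clustered. Since $K$ is increasing, the cluster is visible in its induced subgraph.

**Clusters can be hard to find.** If $\theta(K)<0$, there is a constant-dimensional distribution whose graph looks exactly Erdős–Rényi on any three vertices. We place about $n^{2/3+\epsilon}$ copies of it in orthogonal subspaces and reveal them one at a time. Since the first signal appears on four vertices, each step gives an efficient test an advantage of only about $(n^{-1/6-\epsilon})^4$. The sum of these advantages vanishes.

## 4 Counting signed triangles and four-cycles

In this section, $A$ has independent edges with arbitrary probabilities in $[K(-1),K(1)]$. The null hypothesis is the case $M=0$. Limits are taken along arbitrary sequences of such models, so all conclusions are uniform.

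Let $k=\lceil\log^2n\rceil$, and define a norm on symmetric matrices by

$$
\mathsf N(V)=\max\left\{\frac{\|V\|}{\sqrt n},\ \frac{\max_i|(V\mathbf 1)_i|}{\sqrt{n\log n}},\ \max_{|S|=k}\frac{\|V_S\|}{\sqrt{k\log n}}\right\}.
$$

Our two counting statistics are

$$
T=\frac{\operatorname{tr}(B^3)}{\sqrt{6n^3\hat p^3(1-\hat p)^3}},\qquad
C_4(B)=\sum_{i,j,l,m\text{ distinct}}B_{ij}B_{jl}B_{lm}B_{mi}.
$$

For a symmetric matrix $V$ with zero diagonal,

$$
C_4(V)=\operatorname{tr}(V^4)-2\sum_i(V^2)_{ii}^2+\sum_{i,j}V_{ij}^4. \tag{1}
$$

**Lemma 1.** *There is an absolute constant $C_0$ such that $\mathsf N(B-M)\le C_0$ with probability $1-o(1)$. If $\|M\|=O(\sqrt n)$ and $\|M\|_F=o(n)$, then*

$$
T=(1+o_P(1))\frac{\operatorname{tr}(M^3)}{\sqrt{6n^3p^3(1-p)^3}}+Z_n,\qquad
C_4(B)=C_4(M)+O_P(n^2),
$$

*where $Z_n$ converges in distribution to $N(0,1)$.*

*Proof.* Put $W=A-\mathbb EA$ and $\xi=p-\hat p=O_P(1/n)$, so that $B=M+W+\xi(J-I)$. By [Ver18, Corollary 4.4.8], $\|W_S\|\le C(\sqrt{|S|}+t)$ with probability at least $1-4e^{-t^2}$, for an absolute constant $C$. Apply this to $S=[n]$ with $t=\sqrt n$, and to all $k$-sets with $t^2=2k\log n$. Hoeffding's inequality bounds the row sums. Since $\mathsf N(\xi(J-I))=o_P(1)$, the first claim follows.

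Next, $\|\xi(J-I)\|_{S_1}=O_P(1)$ and $\|M+W\|=O_P(\sqrt n)$. Replacing $B$ by $M+W$ therefore changes $\operatorname{tr}(B^\ell)$ by $O_P(n^{(\ell-1)/2})$ for $\ell=3,4$. It changes each $(B^2)_{ii}$ by $O(n|\xi|)$, so by (1) it changes $C_4(B)$ by $O_P(n^2)$. We may thus work with $M+W$.

The terms $\operatorname{tr}(M^2W)$ and $\operatorname{tr}(MW^2)$ have mean zero. Their variances are $O(\|M\|^2\|M\|_F^2)$ and $O(n\|M\|_F^2)$, both of which are $o(n^3)$.

To treat $\operatorname{tr}(W^3)$, pass to a subsequence with $p\to p_*$. Couple $A$ monotonically, edge by edge, with $G(n,p_*)$, whose centered adjacency matrix we call $W'$. Then

$$
\sum_e\mathbb E(W_e-W'_e)^2\le\sum_e|\mathbb EA_e-p_*|=o(n^2).
$$

Contributions of distinct triangles are orthogonal, so $\mathbb E(\operatorname{tr}W^3-\operatorname{tr}W'^3)^2=o(n^3)$. The central limit theorem for the signed triangle count of $G(n,p_*)$ [Jan94] now gives the claim for $T$.

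Finally, $C_4(M+W)$ is multilinear in the variables $W_e$, with constant term $C_4(M)$. The coefficient of $W_{ij}$ is $8(M^3)_{ij}+O(n)$, and that of $W_{ij}W_{jl}$ is $8(M^2)_{il}+O(1)$. There are $O(n^4)$ other monomials, each with a bounded coefficient. The variance is therefore at most

$$
C\big(\|M\|^4\|M\|_F^2+n\|M\|^2\|M\|_F^2+n^4\big)=O(n^4).\qquad\square
$$

## 5 Detection for arbitrary latent points

### 5.1 Matrix inequalities

We repeatedly use the following consequence of Hölder's inequality for symmetric matrices:

$$
|\operatorname{tr}U^3-\operatorname{tr}V^3|\le3\|U-V\|_{S_3}\max\{\|U\|_{S_3},\|V\|_{S_3}\}^2. \tag{2}
$$

**Lemma 2.** *Every real symmetric matrix $R$ satisfies*

$$
\|R\|_{S_3}^3\le\sum_i\Big(\sum_j|R_{ij}|\Big)\Big(\sum_jR_{ij}^2\Big).
$$

*Proof.* Let $D$ be diagonal with $D_{ii}=\sum_j|R_{ij}|$. Diagonal dominance gives $-D\preceq R\preceq D$. Write $R=R_+-R_-$ for the spectral decomposition into positive and negative parts. Then $\operatorname{tr}R_\pm^3=\pm\operatorname{tr}(R_\pm RR_\pm)\le\operatorname{tr}(R_\pm DR_\pm)$. Adding the two bounds gives $\|R\|_{S_3}^3\le\operatorname{tr}(DR^2)$. $\square$

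**Lemma 3.** *Let $X\succeq0$ have diagonal entries at most $\beta$, and set $\omega(X)=\sum_i(X^2)_{ii}^2$. Then $\omega(X)\le\beta\operatorname{tr}(X^3)$. If $R$ is symmetric and $|R_{ij}|\le LX_{ij}^2$, then*

$$
\|R\|_{S_3}^3\le L^3\beta^2\omega(X)\le(L\beta)^3\|X\|_{S_3}^3 .
$$

*In particular, if $h\in C^2[-\beta,\beta]$ and $h(0)=0$, then $\|h[X]\|_{S_3}\le(|h'(0)|+\beta\|h''\|_\infty)\|X\|_{S_3}$.*

*Proof.* Cauchy–Schwarz gives $(X^2)_{ii}^2\le X_{ii}(X^3)_{ii}$, which proves the first claim. The second follows from Lemma 2 and $|X_{ij}|\le\beta$. For the last, apply Taylor's theorem. $\square$

The next lemma is the main use of monotonicity. For a configuration $x$, define

$$
a=K^{-1}(p),\qquad Y=X-aJ,\qquad\widetilde M=K[X]-pJ.
$$

Note that $\widetilde M-M$ is diagonal with entries in $[-1,1]$, and that $|\widetilde M_{ij}|\le C|Y_{ij}|$.

**Lemma 4.** *For every $S\subset[n]$,*

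$$
c\|Y_S\|_F^2\le\langle\widetilde M_S,Y_S\rangle,\qquad\|Y_S\|_{S_1}\le2|S|,\qquad\|Y_S\|_F^2\le C|S|(\|M_S\|+1).
$$

*In particular, if $\|M\|\le2C_0\sqrt n$, then*

$$
\|Y\|_F^2+\|M\|_F^2\le Cn^{3/2},\qquad\big|a-|\bar x|^2\big|\le Cn^{-1/4}. \tag{3}
$$

*Proof.* The first bound holds entrywise because $K'\ge c$. The second holds because $X_S\succeq0$ has trace at most $|S|$ and $|a|\le1$. The third follows from these two by duality of the operator and nuclear norms. For (3), take $S=[n]$ and note that the average entry of $Y$ is $|\bar x|^2-a$. $\square$

### 5.2 A lower bound on the cubic trace

**Proposition 1.** *Let $\tau=\operatorname{tr}(\Sigma^3)$ and $\tau_*=\tau+n^{-3/2}$. Uniformly over configurations in the unit ball with $\mathsf N(M)\le2C_0$,*

$$
\operatorname{tr}(M^3)\ge K'(a)^3n^3\tau-o(n^3\tau_*).
$$

*Proof.* Let $G=(\langle u_i,u_j\rangle)$, which has the same nonzero eigenvalues as $n\Sigma$. Put $s_i=\langle u_i,\bar x\rangle$ and $t_i=\langle x_i,\bar x\rangle-a=s_i+\bar t$. Then

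$$
Y=G+s\mathbf 1^\top+\mathbf 1s^\top+\bar tJ,\qquad G\mathbf 1=0,\qquad s^\top\mathbf 1=0. \tag{4}
$$

Since $G$ is obtained from $Y$ by projecting away $\mathbf 1$ on both sides, (3) gives $\|\Sigma\|\le\|Y\|_F/n\le Cn^{-1/4}$. As $\operatorname{tr}\Sigma\le1$, it follows that $\tau_*\to0$.

**Step 1: Row moments.** Set $w_i=x_i^\top\Sigma x_i$. Since $Y_{ij}=t_i+\langle x_i,u_j\rangle$,

$$
h_i:=\frac1n\sum_jY_{ij}^2=t_i^2+w_i.
$$

Let $r_i=\frac1n\sum_j\widetilde M_{ij}$. The first two components of $\mathsf N(M)$ give $\overline{r^2}\le C/n$ and $\max_i|r_i|\le C\sqrt{\log n/n}$. Expanding $K$ at $a+t_i\in[-1,1]$ yields $r_i=K(a+t_i)-K(a)+O(w_i)$. Hence

$$
|t_i|\le C(|r_i|+w_i). \tag{5}
$$

In particular, $\max_i|t_i|\le Cn^{-1/4}$.

Now $w_i^2\le x_i^\top\Sigma^2x_i$ and $\bar x^\top\Sigma\bar x=\overline{s^2}\le\overline{t^2}$. Together with (5), these give

$$
\overline{w^2}\le\tau+\bar x^\top\Sigma^2\bar x\le\tau+C\|\Sigma\|\big(n^{-1}+\overline{w^2}\big).
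$$

We have $\|\Sigma\|=o(1)$, $\|\Sigma\|\le\tau_*^{1/3}$, and $n^{-1}\le\tau_*^{2/3}$. Thus $\overline{w^2}\le C\tau_*$. Using (5) again,

$$
\overline{s^2}\le C\tau_*^{2/3},\qquad\overline{h^2}\le C\big(\overline{r^4}+\overline{w^2}\big)\le C\tau_*. \tag{6}
$$

**Step 2: Each row has few large entries.** Let $\delta=(\log n)^{-1/10}$. We claim that, for large $n$, each row of $Y$ has fewer than $2k$ entries exceeding $\delta$ in absolute value.

Otherwise, there are an index $i$ and a $k$-set $S$ such that the entries $Y_{ij}$, $j\in S$, have the same sign and exceed $\delta$ in absolute value. The average $u_S=\frac1k\sum_{j\in S}u_j$ then satisfies

$$
|u_S|\ge|\langle x_i,u_S\rangle|\ge\delta-|t_i|\ge\delta/2.
$$

The average entry of $G_S$ is $|u_S|^2$. By (4), the average entry of $Y_S$ is therefore at least $\delta^2/4-Cn^{-1/4}$. On the other hand, Lemma 4 and the third component of $\mathsf N(M)$ bound this average by

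$$
\|Y_S\|_F/k\le C(\log n/k)^{1/4}\le C(\log n)^{-1/4}=o(\delta^2).
$$

This contradiction proves the claim.

**Step 3: The nonlinear part is negligible.** Write $\widetilde M=K'(a)Y+R$, where $|R_{ij}|\le CY_{ij}^2$. Step 2 and $|Y_{ij}|\le2$ give $\sum_jY_{ij}^4\le\delta^2nh_i+32k$. By Lemma 2 and (6),

$$
\|R\|_{S_3}^3\le C\sum_inh_i(\delta^2nh_i+k)\le C\big(\delta^2n^3\tau_*+kn^2\tau_*^{1/2}\big)=o(n^3\tau_*).
$$

The last step uses $n\tau_*^{1/2}\ge n^{1/4}\gg k$.

**Step 4: Finishing up.** The entries of $M$ sum to zero. Averaging the identity $\widetilde M=K'(a)Y+R$ therefore gives $|\bar t|\le C(n^{-1}+\bar h)\le C\tau_*^{1/2}$. With $Y'=G+s\mathbf 1^\top+\mathbf 1s^\top$, we obtain

$$
\|M-K'(a)Y'\|_{S_3}\le\|R\|_{S_3}+Cn|\bar t|+n^{1/3}=o(n\tau_*^{1/3}).
$$

By (6), $\|Y'\|_{S_3}\le Cn\tau_*^{1/3}$. Finally, the orthogonality relations in (4) give

$$
\operatorname{tr}(Y'^3)=\operatorname{tr}(G^3)+3n\,s^\top Gs\ge n^3\tau.
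$$

An application of (2) completes the proof. $\square$

### 5.3 Proofs of Theorem 1 and Corollary 1

Let $\psi_\alpha$ reject if $\mathsf N(B)>C_0$ or $T>z_\alpha$. Enumerating the $k$-sets takes time $e^{O(\log^3n)}$. Lemma 1 with $M=0$ shows that the level tends to $\alpha$.

Consider any sequence of configurations. Along a subsequence with $\mathsf N(M)>2C_0$, Lemma 1 shows that the test rejects with probability tending to one. Along a subsequence with $\mathsf N(M)\le2C_0$, we may combine (3), Lemma 1, and Proposition 1 to get

$$
T\ge(1-o_P(1))\Lambda(x)+Z_n-o_P(1).
$$

Passing to a further subsequence on which $\Lambda(x)$ converges in $[0,\infty]$ proves Theorem 1.

For points on the sphere, $\operatorname{tr}\Sigma=1-|\bar x|^2$, so

$$
\operatorname{tr}(\Sigma^3)\ge(1-|\bar x|^2)^3/d^2.
$$

For i.i.d. points, $\mathbb E|\bar x-\mathbb Ex_1|^2\le1/n$. This gives the power bound in Remark 1. It also shows that $\Lambda(x)\to\infty$ in probability when $d\ll n^{3/4}$, uniformly over the distributions in Corollary 1. Letting $\alpha\to0$ slowly proves the corollary. $\square$

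## 6 Proofs for polynomial-time detection

### 6.1 Proof of Theorem 2: Upper bounds

For $\mu\in\mathcal M_d$, we have $|\bar x|\le n^{-1/3}$ with probability at least $1-n^{-1/3}$. Condition on such a configuration. Both tests below also reject whenever $\|B\|>C_0\sqrt n$. By Lemma 1, we may therefore assume that $\|M\|\le2C_0\sqrt n$, so (3) holds.

The average entry of $X$ is $|\bar x|^2$, so $\|X\|_F^2\le\|Y\|_F^2+n^2|\bar x|^4$. Since $\|X\|_F^2\ge n$, we get

$$
\|X\|_F^2\le2\|Y\|_F^2\le Cn^{3/2},\qquad|a|\le Cn^{-1/4}. \tag{7}
$$

**Part (a).** Write $\|X\|_F^2=Ln^{4/3}$. Since $X$ has trace $n$ and rank at most $d$, we have $L\ge L_0:=n^{2/3}/d\to\infty$. Lemma 4 and Hölder's inequality give

$$
c\|Y\|_F^2\le\|\widetilde M\|_{S_4}\|Y\|_{S_{4/3}}\le\|\widetilde M\|_{S_4}(2n)^{1/2}\|Y\|_F^{1/2}.
$$

By (7) and $\|\widetilde M-M\|_{S_4}\le n^{1/4}$, it follows that $\operatorname{tr}(M^4)\ge cL^3n^2$.

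Moreover, $(M^2)_{ii}\le C((X^2)_{ii}+na^2)$. Lemma 3 and (7) yield

$$
\sum_i(M^2)_{ii}^2\le C(\operatorname{tr}X^3+n^3a^4)\le C(\|X\|_F^3+n^2)=C(L^{3/2}+1)n^2.
$$

Thus (1) gives $C_4(M)\ge cL^3n^2$ for large $n$. By Lemma 1, rejecting when $C_4(B)>L_0n^2$ has vanishing risk.

**Part (b).** Averaging $f(X_{ij})=f'(0)X_{ij}+O(X_{ij}^2)$ and using (7) gives $|p-\frac12|\le Cn^{-1/2}$. Therefore $\|M-f[X]\|_{S_3}\le C\sqrt n$.

Also $\|X\|_{S_3}\ge n/d^{2/3}\gg\sqrt n$, while $\|f[X]\|_{S_3}\le C\|X\|_{S_3}$ by Lemma 3. Inequality (2) now gives

$$
\operatorname{tr}(M^3)\ge(\theta(K)-o(1))\operatorname{tr}(X^3)\ge(\theta(K)-o(1))\,n^3/d^2.
$$

By Lemma 1, rejecting when $T>n^{3/4}/d$ has vanishing risk. $\square$

### 6.2 Proof of Theorem 2: Lower bound

We may assume $\epsilon\le1/10$. Encode a graph as $g\in\{\pm1\}^{\binom n2}$, and write $Q=Q_{1/2}$. For an edge set $H$, let $v(H)$ be the number of vertices it covers and let $\chi_H(g)=\prod_{e\in H}g_e$. Fourier coefficients are taken in this basis.

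Let $\mathrm{PC}_q$ be the planted clique distribution in which each vertex joins the clique independently with probability $q$. Real probabilities used by the algorithms below are rounded to $n$ bits. This causes exponentially small errors, which we omit.

**Step 1: A distribution invisible on three vertices.** Since $\theta(K)<0$, some admissible $X$ has $\operatorname{tr}(f[X]^3)<0$. We may take it to have unit diagonal. Indeed, let $J_L$ be the $L\times L$ all-ones matrix, and raise the diagonal of $X\otimes J_L$ to one. The result is positive semidefinite, and the cubic trace of its image under $f$ is $L^3\operatorname{tr}(f[X]^3)+o(L^3)$ as $L\to\infty$.

Let $X$ be the Gram matrix of unit vectors $y_1,\dots,y_\ell$, and let $y_0$ be a unit vector orthogonal to all of them. Let $\nu$ put mass $\lambda/(2\ell)$ on each of $\pm y_1,\dots,\pm y_\ell$ and mass $(1-\lambda)/2$ on each of $\pm y_0$. For i.i.d. $z_i\sim\nu$, set

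$$
\hat\nu(H)=\mathbb E\prod_{ij\in H}2f(\langle z_i,z_j\rangle).
$$

Since $f$ is odd, this vanishes if $H$ has a vertex of degree one. For a triangle, it equals

$$
8\big[\lambda^3\ell^{-3}\operatorname{tr}(f[X]^3)+(1-\lambda)^3f(1)^3\big].
$$

Choose $\lambda\in(0,1)$ to make this zero. Then

$$
\hat\nu(H)=0\qquad\text{whenever }H\neq\varnothing\text{ and }v(H)\le3. \tag{8}
$$

Put $q=n^{-2/3-\epsilon/2}$ and $m=\lceil2q^{-1}\log n\rceil$. Let $\mu$ be a mixture of $m+1$ copies of $\nu$ in mutually orthogonal subspaces. Copy $j\le m$ has weight $q(1-q)^{j-1}$, and the last copy has weight $(1-q)^m\le n^{-2}$. This distribution has mean zero and uses at most $(\ell+1)(m+1)\le d$ dimensions for large $n$.

**Step 2: Hybrid argument.** For $0\le j\le m$, define a graph distribution $P^{(j)}$ as follows. Each vertex independently receives label $i\in[j]$ with probability $q(1-q)^{i-1}$, and otherwise stays unlabeled. It also receives an independent type from $\nu$. Two vertices with the same label and types $z,z'$ are joined with probability $\frac12+f(\langle z,z'\rangle)$. All other pairs are joined with probability $\frac12$. Then $P^{(0)}=Q$ and $\mathrm{TV}(P^{(m)},P_\mu)\le1/n$.

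Given a polynomial-time test $\psi$ and an input $g$, run the following procedure.

1. Permute the vertices uniformly at random. Draw i.i.d. types $z_i\sim\nu$, and then independent signs $g'_{il}$ with means $2f(\langle z_i,z_l\rangle)g_{il}$.
2. Draw $j$ uniformly from $[m]$. Draw labels and fresh types as in $P^{(j-1)}$, and redraw every pair with a labeled endpoint according to that model.
3. Apply $\psi$ to the resulting graph.

Fix $j$. An input from $Q$ produces $P^{(j-1)}$. An input from $\mathrm{PC}_q$ produces $P^{(j)}$, with the unlabeled clique vertices playing the role of label $j$. Writing $F(g)$ for the probability that the procedure outputs $1$, we obtain

$$
\mathbb E_{\mathrm{PC}_q}F-\mathbb E_QF=\frac1m\Big(P^{(m)}[\psi=1]-Q[\psi=1]\Big). \tag{9}
$$

The function $F$ is permutation invariant. The sign randomization in item 1 multiplies the Fourier coefficient at $H$ by $\hat\nu(H)$. By (8), we conclude that $\hat F(H)=0$ for all nonempty $H$ with $v(H)\le3$.

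**Step 3: Amplification.**

**Lemma 5.** *Assume the planted clique conjecture. Fix $\eta\in(0,1/2)$ and $\gamma>0$, and put $q_0=n^{-1/2-\eta}$ and $\rho=n^{-\gamma}$. Let $F$ be the probability that a polynomial-time test outputs $1$. Suppose that $F$ is permutation invariant and $\hat F(H)=0$ for all nonempty $H$ with $v(H)\le3$. Then, for all large $n$,*

$$
|\mathbb E_{\mathrm{PC}_{\rho q_0}}F-\mathbb E_QF|\le\Delta:=\rho^4\log n.
$$

*Proof.* Suppose that the bound fails for infinitely many $n$, and restrict attention to those $n$. Let $R$ contain each vertex independently with probability $\rho$. Obtain $g^R$ from $g$ by keeping the pairs inside $R$ and resampling the others uniformly. Define

$$
U(g)=\mathbb E[F(g^R)\mid g]-\mathbb E_QF.
$$

For nonempty $H$, we have $\hat U(H)=\rho^{v(H)}\hat F(H)$. Hence $\mathbb E_QU^2\le\rho^8$, and $Q[|U|>\Delta/16]\to0$.

The resampling maps $\mathrm{PC}_{q_0}$ to $\mathrm{PC}_{\rho q_0}$, so $|\mathbb E_{\mathrm{PC}_{q_0}}U|>\Delta$. The clique size exceeds $2nq_0$ with probability $o(\Delta)$. There is therefore a size $k_n\le2nq_0$ conditional on which $|\mathbb EU|\ge\Delta/2$. By permutation invariance, we may fix the clique to be $S=[k_n]$.

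Let $\iota_S(g)$ set all pairs inside $S$ to $+1$. For uniform $g$, put $V(g)=U(\iota_Sg)$ and $F_R(g)=F(\iota_{S\cap R}g)$. Since $(\iota_Sg)^R=\iota_{S\cap R}(g^R)$, every nonempty $H$ satisfies

$$
\hat V(H)=\mathbb E_R\big[\mathbf 1\{R\text{ contains all vertices of }H\}\,\hat F_R(H)\big].
$$

Cauchy–Schwarz gives $\hat V(H)^2\le\rho^{v(H)}\mathbb E_R\hat F_R(H)^2$.

Split $V=V_1+V_2$, where $V_2$ contains the terms with $v(H)\ge9$. Parseval's identity gives $\mathbb EV_2^2\le\rho^9=o(\Delta^2)$. The polynomial $V_1$ has degree at most $\binom82=28$, and $\mathbb EV_1^2\ge(\mathbb EV)^2\ge\Delta^2/4$. By Bonami's lemma [O'D14, Chapter 9], $\mathbb EV_1^4\le9^{28}(\mathbb EV_1^2)^2$. The Paley–Zygmund inequality then yields

$$
\mathbb P[|V_1|\ge\Delta/4]\ge\tfrac9{16}\,9^{-28}.
$$

Thus $|U|\ge3\Delta/16$ with probability bounded away from zero under the planted distribution.

Polynomially many independent runs estimate $U(g)$ to within $\Delta/32$ with probability $1-o(1)$. Rejecting when the estimate exceeds $\Delta/8$ in absolute value has advantage bounded away from zero, for cliques of size $k_n\le2n^{1/2-\eta}$. This contradicts the conjecture. $\square$

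**Step 4: Finishing up.** Take $\eta=\epsilon/8$ and $\gamma=1/6+3\epsilon/8$, so that $\rho q_0=q$. By (9) and Lemma 5,

$$
\big|P_\mu[\psi=1]-Q[\psi=1]\big|\le m\rho^4\log n+\frac1n=O(n^{-\epsilon}\log^2n).\qquad\square
$$

## 7 Proof of Theorem 3

Let $\phi=\Psi-\frac12$. Define $\Theta(\beta)$ as the infimum of $\operatorname{tr}(\phi[X]^3)/\operatorname{tr}(X^3)$ over nonzero $X\succeq0$ with diagonal entries at most $\beta$. Then $\theta(K_\beta)=\beta^3\Theta(\beta)$, and $\Theta$ is nonincreasing.

**Small slopes.** Lemma 3 gives $\|\phi[X]-\phi'(0)X\|_{S_3}=O(\beta)\|X\|_{S_3}$ as $\beta\to0$. By (2), $\Theta(\beta)>0$ for small $\beta$.

For the logistic kernel with $\beta=2$, we have $f(t)=\frac12\tanh t$. Write $\tanh[X]=X+R$ for $X\succeq0$ with diagonal entries at most one. Since $|\tanh t-t|\le t^2/3$ on $[-1,1]$, Lemma 3 gives $\|R\|_{S_3}\le\frac13\|X\|_{S_3}$. By Weyl's inequality, the negative part of $X+R$ has $S_3$ norm at most $\|R\|_{S_3}$. Hence

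$$
\operatorname{tr}(X+R)^3\ge\|X+R\|_{S_3}^3-2\|R\|_{S_3}^3\ge\tfrac29\operatorname{tr}X^3,
$$

and $\Theta(2)>0$.

**Large slopes.** Take the $9\times9$ matrix $X=\beta(\frac98I-\frac18J)$, the Gram matrix of a regular simplex. Then

$$
\operatorname{tr}(\phi[X]^3)=8\big(\phi(\beta)+\phi(\beta/8)\big)^3+\big(\phi(\beta)-8\phi(\beta/8)\big)^3.
$$

This is negative exactly when $\phi(\beta/8)>\phi(\beta)/2$. Since $\phi<1/2$, it suffices that $\Psi(\beta/8)\ge3/4$. In the logistic case, this means $\beta\ge8\log3$.

**Uniqueness of the transition.** Set $\beta_c=\sup\{\beta:\Theta(\beta)>0\}$. By monotonicity, it remains to prove that

$$
\Theta(\beta)=0\quad\Longrightarrow\quad\Theta(\beta')<0\ \text{ for every }\beta'>\beta.
$$

Fix such $\beta$ and $\beta'$. The constants below may depend on them and on $\Psi$, but not on the matrix $X$ or the parameter $\zeta$. For any $0<\zeta\le\phi'(0)^3/2$, there is an admissible $X$ such that $\Gamma=\phi[X]$ satisfies $\operatorname{tr}\Gamma^3\le\zeta\operatorname{tr}X^3$.

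By (2), this forces $\|\Gamma-\phi'(0)X\|_{S_3}\ge c\|X\|_{S_3}$. Lemma 3 then gives $\omega(X)\ge c\operatorname{tr}X^3$. Write $X_{ij}=\langle x_i,x_j\rangle$ with $|x_i|^2\le\beta$. Since $t\phi(t)\ge ct^2$ on $[-\beta,\beta]$,

$$
\operatorname{tr}(\Gamma^2X)=\sum_i\Big|\sum_j\Gamma_{ij}x_j\Big|^2\ge\frac1\beta\sum_i\Big(\sum_j\Gamma_{ij}X_{ij}\Big)^2\ge c\,\omega(X)\ge c_1\operatorname{tr}X^3. \tag{10}
$$

We now perturb $X$ so that $\Gamma$ moves roughly in the direction $-X$. In the logistic and probit cases, respectively,

$$
\frac{\phi(t)}{\phi'(t)}=\sinh t,\qquad\frac{\phi(t)}{\phi'(t)}=\sum_{j\ge0}\frac{t^{2j+1}}{(2j+1)!!}.
$$

Both are odd entire functions whose odd Taylor coefficients are all positive.

Approximate $t/\phi'(t)$ in $C^2[-\beta,\beta]$ by an odd polynomial $\pi$, and put $e(t)=\phi'(t)\pi(t)-t$. By Lemma 3 and Hölder's inequality, we can choose $\pi$, independently of $X$, so that

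$$
|\operatorname{tr}(\Gamma^2e[X])|\le\tfrac12c_1\operatorname{tr}X^3. \tag{11}
$$

Since $\pi$ is a polynomial, there is $\lambda>0$ such that $g=\phi/\phi'-\lambda\pi$ has nonnegative Taylor coefficients. By the Schur product theorem, $X_s=X+s\,g[X]$ is positive semidefinite for $s\ge0$. Its diagonal entries are at most $\beta+sg(\beta)$, which is at most $\beta'$ for small $s$.

Taylor's theorem and $|g(t)|\le C|t|$ on $[-\beta,\beta]$ give

$$
\phi[X_s]=\Gamma+s\big(\Gamma-\lambda X-\lambda e[X]\big)+s^2E_s,\qquad|(E_s)_{ij}|\le CX_{ij}^2.
$$

By Lemma 3, each of $\Gamma$, $e[X]$, and $E_s$ has $S_3$ norm at most $C\|X\|_{S_3}$. Expanding the cube and applying (10) and (11), we find

$$
\operatorname{tr}(\phi[X_s]^3)\le\Big((1+3s)\zeta-\tfrac32c_1\lambda s+Cs^2\Big)\operatorname{tr}X^3.
$$

Choose $s$ small and then $\zeta$ small. The right side is negative, so $\Theta(\beta')<0$. $\square$
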